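\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\ran}{ran}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Rcr}{R_{\mathrm{cr}}}
\newcommand{\st}{\sigma^{\otimes t}}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemm}[theo]{Lemma}

\begin{document}

\title{On the Quantum Memory Needed to Attain the Reliability Function of Classical-Quantum Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Between the critical rate and the capacity, the auxiliary function of a classical-quantum channel gives the best error exponent. We ask how much quantum memory a receiver needs to attain this exponent when the outputs arrive one at a time, classical storage is free, and the code may be designed for the purpose. For linearly independent, pairwise non-orthogonal pure outputs, which include every finite constellation of coherent states, we find the answer at every rate $R$ strictly inside this range: the memory rate must be at least $R$, and $R$ suffices. For invertible outputs that satisfy an irreducibility condition and a linear independence condition, we show that the required memory rate tends to the entropy of the capacity-achieving output state as $R$ approaches the capacity. Both results follow from one single-letter converse, which rests on the strict concavity of the operator geometric mean.
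\end{abstract}

\section{Introduction}\label{sec:intro}

Let $\cX$ be a finite alphabet, and let $W:a\mapsto W_a$ be a classical-quantum channel whose outputs are density operators on a Hilbert space $\cH$ of finite dimension $d$. For a distribution $P$ on $\cX$ and $s\ge0$, its \emph{auxiliary function} is \cite{BH98,Hol00}
\begin{equation}
E_0(s,P)\triangleq-\log\Tr\Big[\Big(\sum_{a}P(a)W_a^{\frac1{1+s}}\Big)^{1+s}\Big].
\end{equation}
All logarithms are natural. The random coding and sphere-packing exponents are
\begin{equation}
E_{\rm r}(R)\triangleq\max_{0\le s\le1,\,P}\{E_0(s,P)-sR\},\qquad
E_{\rm sp}(R)\triangleq\sup_{s\ge0,\,P}\{E_0(s,P)-sR\}.
\end{equation}
Let $\varepsilon(n,R)$ be the least average error probability with $n$ channel uses and $\lceil e^{nR}\rceil$ messages. The \emph{reliability function} is $E(R)\triangleq\limsup_n-\frac1n\log\varepsilon(n,R)$.

The bound $E(R)\ge E_{\rm r}(R)$ was proved for pure outputs in Ref.~\cite{BH98} and in general in Refs.~\cite{Ren25,LY25,CL25}. The bound $E(R)\le E_{\rm sp}(R')$ for all $R'<R$ is due to Dalai \cite{Dal13}. Cheng and Hsieh \cite{CH16} showed that $E_0(s,P)$ is concave for all $s\ge0$, which implies that the two exponents agree for $R\ge\max_PE_0(1,P)$. Let $\Rcr$ be the infimum of the rates above which they agree, and let $C$ be the capacity. On $(\Rcr,C)$ the reliability function is thus given by the same formula as in the classical theory.

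The formula does not show what the receiver has to do. A classical receiver records each output as it arrives, whereas the decoders in the proofs above measure the whole codeword at once. To quantify the difference, consider a receiver with a quantum register of dimension $\lceil e^{n\mu}\rceil$. When an output arrives, it applies a finite-outcome quantum instrument to the register and that output, and keeps only the classical outcome and the new content of the register. Each instrument may depend on all earlier outcomes, and the register is measured at the end. Classical storage and the workspace within a step are unlimited. Let $E(R,\mu)$ be the reliability function for such receivers, still optimized over all codes, and set
\begin{equation}
\mu^\star(R)\triangleq\inf\{\mu\ge0:E(R,\mu)=E(R)\}.
\end{equation}

Commuting outputs need no quantum memory. For any channel and any fixed $R<C$, a register of constant size already gives a positive exponent: one measures blocks of fixed length and uses a classical outer code, as studied by Chung, Guha, and Zheng \cite{CGZ16}. One might therefore expect that a suitably structured code lets the receiver extract at least part of the message along the way, at no cost in the exponent.

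In this paper we show that this is not so for two broad classes of channels.
\begin{itemize}
\item If the outputs are linearly independent, pairwise non-orthogonal pure states, then $\mu^\star(R)=R$ for all $R\in(\Rcr,C)$ (Theorem~\ref{theo:pure}). The register must be large enough to hold the entire message.
\item Suppose that the outputs are invertible, that those at maximal relative entropy from the capacity-achieving output state $\sigma^\star$ are linearly independent, and that those in the capacity-achieving ensemble are irreducible. Then $\mu^\star(R)$ tends to the entropy of $\sigma^\star$ as $R\uparrow C$ (Theorem~\ref{theo:mixed}). In this limit nothing improves on Schumacher compression \cite{Sch95} of the whole received word.
\end{itemize}
Both converses follow from Theorem~\ref{theo:main}, which bounds $\mu^\star(R)$ in terms of a tilted channel attached to the auxiliary function.

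The closest earlier results that we know are the following. Blume-Kohout, Croke, and Zwolak \cite{BCZ13} showed that $M$ pure product states can be discriminated optimally with a register of dimension $M$; see also Ref.~\cite{dSGD13} for coherent states. This gives the direct half of Theorem~\ref{theo:pure}. For memoryless sources, Refs.~\cite{BHJW01,KI01} show that free classical storage does not help to compress an irreducible ensemble. Those theorems do not apply here, because only the message has to survive and the output states of a good code are nearly orthogonal. We know of no earlier lower bound on $\mu^\star$.

The idea of the proof is to study an optimal code through the tilted channel. Its output is then close to a product state, as is the ordinary output of a capacity-achieving code \cite{SV97,ANHU26}. Optimality of the exponent makes this property so robust that it survives when a small fraction of the input letters is revealed. The noncommutativity of the revealed letters then prevents any exponentially small portion of the code from concentrating on a proportionally small output subspace. Finally, we show that a small register would force exactly such a concentration.

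Section~\ref{sec:tools} collects the tools. Section~\ref{sec:main} states and proves the results, and Section~\ref{sec:conclusion} concludes.

\section{Technical Tools}\label{sec:tools}

We write $H$ for the von Neumann entropy and $D$ for the relative entropy. The symbol $\{A>B\}$ denotes the projector onto the support of the positive part $(A-B)_+$. Whenever $s$ is given, $\alpha\triangleq1/(1+s)$. We use the following known facts.

\begin{prop}[Properties of the Auxiliary Function]\label{prop:known}\leavevmode
\begin{itemize}
\item[\textnormal{(a)}] \textnormal{Concavity \cite{CH16}:} $E_0(\cdot,P)$ is concave on $[0,\infty)$. It vanishes at $0$, where its slope is the Holevo information of $P$.
\item[\textnormal{(b)}] \textnormal{Optimal inputs \cite{Hol00}:} if $s>0$, $P$ maximizes $E_0(s,\cdot)$, and $A=\sum_aP(a)W_a^\alpha$, then $\Tr[W_a^\alpha A^s]\ge\Tr A^{1+s}$ for all $a$, with equality when $P(a)>0$.
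\item[\textnormal{(c)}] \textnormal{Random coding \cite{CL25}:} for $0\le s\le1$, a code of $M$ independent words with law $P^{\otimes n}$ has expected optimal error probability at most $2M^se^{-nE_0(s,P)}$.
\item[\textnormal{(d)}] \textnormal{Sphere packing \cite{DW17}:} let constant-composition codes have compositions tending to $P$, rates tending to $R$, and error probabilities $\varepsilon_n$. Then, for $0<R'<R$,
\[
\limsup_n-\tfrac1n\log\varepsilon_n\le\sup_{s\ge0}\{E_0^{\rm cc}(s,P)-sR'\},
\]
where $E_0^{\rm cc}(s,P)\triangleq\min_\omega\{-(1+s)\sum_aP(a)\log\Tr[W_a^\alpha\omega^{1-\alpha}]\}$ and $\omega$ ranges over states.
\end{itemize}
\end{prop}

For a state $\rho$, put $\|F\|_\rho^2\triangleq\Tr[F^\dagger\rho^{1/2}F\rho^{1/2}]$. This is the quadratic form of the geometric mean \cite{KA80} of left and right multiplication by $\rho$. It is concave in $\rho$ \cite{WY63,And79}, and we need to know when the concavity is strict. A family of operators is \emph{irreducible} if only scalars commute with all of its members.

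\begin{lemm}[Strict Concavity]\label{lemm:strict}
Let $\{V_a\}$ be an irreducible family of states, let $P(a)>0$ for all $a$, and let $\sigma=\sum_aP(a)V_a$ be invertible. Then there is $c_0>0$ such that
\begin{equation}
\sum_aP(a)\|F\|_{V_a}^2\le(1-c_0)\|F\|_\sigma^2\qquad\text{whenever }\Tr[\sigma F]=0 .
\end{equation}
\end{lemm}
\begin{proof}
An entrywise computation in an eigenbasis of $\rho$ gives the integral representation of the geometric mean,
\[
\|F\|_\rho^2=\frac1\pi\int_0^\infty\min_{X+Y=F}\big\{u\Tr[X^\dagger\rho X]+\Tr[Y\rho Y^\dagger]\big\}\,\frac{du}{u^{3/2}},
\]
in which the minimizers are characterized by $u\rho X=Y\rho$. The expression in braces is linear in $\rho$. Hence $\sum_aP(a)\|F\|_{V_a}^2\le\|F\|_\sigma^2$, and equality forces the minimizer for $\sigma$ to be a minimizer for every $V_a$, for almost all $u$.

Suppose that equality holds. Write $F=\sum_\nu F_\nu$ with $\sigma F_\nu\sigma^{-1}=\nu F_\nu$ and distinct $\nu>0$. The minimizer for $\sigma$ has $X=\sum_\nu(1+u\nu)^{-1}F_\nu$. Therefore
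\[
\sum_\nu(1+u\nu)^{-1}(V_aF_\nu-\nu F_\nu V_a)=0
\]
for almost all $u$, and so $V_aF_\nu=\nu F_\nu V_a$ for all $a$ and $\nu$. Then $F_\nu F_\nu^\dagger$ commutes with every $V_a$ and is a scalar. A nonzero $F_\nu$ is thus invertible, and taking the trace of $F_\nu^{-1}\sigma F_\nu=\nu\sigma$ gives $\nu=1$. Hence $F$ commutes with every $V_a$ and is a scalar. The lemma follows by compactness.
\end{proof}

The next lemma is a small-set expansion estimate in the spirit of Refs.~\cite{AG76,KKL88}. Let $S\subseteq\{1,\dots,t\}$ contain each index independently with probability $\kappa$. For a word $u$ indexed by $S$, put $P(u)=\prod_{i\in S}P(u_i)$ and $\omega_{S,u}=\bigotimes_{i\in S}V_{u_i}\otimes\sigma^{\otimes S^c}$.

\begin{lemm}[Small Sets]\label{lemm:small}
Under the assumptions of Lemma~\ref{lemm:strict}, for every $\delta>0$ there is $c_1>0$ with the following property. For all $\kappa\in(0,1)$, all $t$, and every projector $\Gamma$ with $\Tr[\st\Gamma]\le e^{-\delta t}$,
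\begin{equation}
\mathbb{E}_S\sum_uP(u)\|\Gamma\|^2_{\omega_{S,u}}\le2e^{-c_1\kappa t}\Tr[\st\Gamma].
\end{equation}
\end{lemm}
\begin{proof}
The left side is the $t$-th tensor power of the form $(1-\kappa)\|\cdot\|_\sigma^2+\kappa\sum_aP(a)\|\cdot\|_{V_a}^2$, evaluated at $\Gamma$. For this form and for $\|\cdot\|^2_\sigma$, the identity is a unit vector orthogonal to $\{F:\Tr[\sigma F]=0\}$. Expand $\Gamma=\sum_B\Gamma_B$ accordingly, where $B$ is the set of sites that carry a factor of the second kind. By Lemma~\ref{lemm:strict}, the left side is at most $\sum_B(1-c_0\kappa)^{|B|}\|\Gamma_B\|^2_{\st}$.

Let $p=\Tr[\st\Gamma]$, and let $\sigma_{\min}$ be the least eigenvalue of $\sigma$. We have $\sum_B\|\Gamma_B\|_{\st}^2=\|\Gamma\|_{\st}^2\le p$. The orthogonal projection of $\Gamma$ onto the operators acting on $B$ is $\Tr_{B^c}[\sigma^{\otimes B^c}\Gamma]$. It is positive and has expectation $p$, so its operator norm is at most $\sigma_{\min}^{-|B|}p$. Hence $\|\Gamma_B\|^2_{\st}\le\sigma_{\min}^{-|B|}p^2$.

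Choose $\delta'>0$ such that $\sum_{k\le\delta't}\binom tk\sigma_{\min}^{-k}\le e^{\delta t/2}$ for all $t$. Splitting the sum at $|B|=\delta't$ bounds it by $(e^{-\delta t/2}+e^{-c_0\kappa\delta't})p$.
\end{proof}

We also need a form of the quantum blowing-up lemma of Osborne and Winter \cite{OW09}. We include a short proof by polynomial approximation; see Refs.~\cite{KAAV17,BT26} for related arguments.

\begin{lemm}[Blowing Up]\label{lemm:blow}
Let $\sigma$ be an invertible state, let $\Gamma_t$ be projectors commuting with $\st$, and let $0\le\beta_t=o(t)$. There are projectors $\Gamma_t^+$ with $\Tr[\st\Gamma_t^+]\le e^{o(t)}\Tr[\st\Gamma_t]$ such that $\Tr[\omega\Gamma_t^+]\ge1-t^{-2}$ for every product state $\omega$ with $\Tr[\omega\Gamma_t]\ge e^{-\beta_t}$.
\end{lemm}
\begin{proof}
For $\epsilon\in(0,\frac12]$ there is a polynomial $p$ of degree $r=O(\sqrt{t\log(1/\epsilon)})$ with $p(0)=1$ and $|p(k)|\le\epsilon$ for $k=1,\dots,t$ \cite{BCWZ99}. Take $\epsilon=e^{-\beta_t}/t$, so that $r=o(t)$.

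Let $\Gamma_t^+$ project onto the span of the images of $\ran\Gamma_t$ under operators acting on at most $r$ sites. These operators are spanned by $e^{o(t)}$ products of matrix units in an eigenbasis of $\sigma$. Each such product sends an eigenvector of $\st$ to zero or to an eigenvector whose eigenvalue is at most $\sigma_{\min}^{-r}$ times larger. This proves the first claim.

Let $\Psi$ be a product purification of $\omega$. Let $N$ be the sum, over the sites, of the projectors orthogonal to the factors of $\Psi$. The vector $p(N)\Gamma_t\Psi$ is fixed by $\Gamma_t^+$ and lies within distance $\epsilon$ of $\Tr[\omega\Gamma_t]\Psi$. Thus $\|(I-\Gamma_t^+)\Psi\|\le1/t$.
\end{proof}

\begin{lemm}[Packing]\label{lemm:pack}
Let $\Lambda_m\succeq0$ with $\sum_m\Lambda_m\preceq I$, and let $u_m$ be operators with $\|u_m\|_\infty^2\le b$. For every projector $\Gamma$,
\begin{equation}
\sum_m\|\Gamma u_m\|_2^2\le2\sum_m\Tr[(I-\Lambda_m)u_mu_m^\dagger]+2b\Tr\Gamma .
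\end{equation}
\end{lemm}
\begin{proof}
Write $u_m=(I-\Lambda_m)u_m+\Lambda_mu_m$, and use $(I-\Lambda_m)^2\preceq I-\Lambda_m$ and $\|\Gamma\Lambda_mu_m\|_2^2\le b\Tr[\Gamma\Lambda_m]$.
\end{proof}

\section{Main Result}\label{sec:main}

Fix $R\in(\Rcr,C)$. We call $(s,P)$ an \emph{optimal pair} if it attains $E_{\rm sp}(R)$. Such pairs exist because $E_{\rm sp}$ is finite at a smaller rate. Since $E(R)>0$, each of them has
\begin{equation}\label{eq:pair}
s>0,\qquad R=\partial_sE_0(s,P),\qquad E(R)=E_0(s,P)-sR .
\end{equation}
Given an optimal pair, let $\cA$ be the support of $P$, and let $\cH_P$ be the span of the supports of the $W_a$ with $a\in\cA$. Abbreviate $E_0=E_0(s,P)$ and $A=\sum_aP(a)W_a^\alpha$. For $a\in\cA$, define
\begin{equation}\label{eq:tilt}
\xi_a\triangleq e^{E_0/2}A^{s/2}W_a^{\alpha/2},\qquad V_a\triangleq\xi_a\xi_a^\dagger,\qquad
\sigma\triangleq e^{E_0}A^{1+s}=\sum_aP(a)V_a .
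\end{equation}
By Proposition~\ref{prop:known}(b), each $V_a$ is a state. We call $V$ the \emph{tilted channel}.

We call the pair \emph{regular} if $\{W_a\}_{a\in\cA}$ is irreducible on $\cH_P$ and one of the following holds:
\begin{itemize}
\item[(P)] $W_a=|\psi_a\rangle\langle\psi_a|$ for $a\in\cA$, and the vectors $\psi_a$ are linearly independent;
\item[(F)] $W_a$ is invertible on $\cH_P$ for $a\in\cA$, and the operators $W_a^\alpha$ are linearly independent.
\end{itemize}

\begin{theo}\label{theo:main}
Let $R\in(\Rcr,C)$. Suppose that every optimal pair at rate $R$ is regular and satisfies
\begin{equation}\label{eq:main}
\mu<R+\sum_aP(a)H(V_a).
\end{equation}
Then $E(R,\mu)<E(R)$.
\end{theo}

\begin{theo}\label{theo:pure}
Let $|\cX|\ge2$ and $W_a=|\psi_a\rangle\langle\psi_a|$, where the $\psi_a$ are linearly independent and pairwise non-orthogonal. Then $\Rcr<C$, and for every $R\in(\Rcr,C)$,
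\begin{equation}
E(R,\mu)=E(R)\quad\text{if and only if}\quad\mu\ge R .
\end{equation}
\end{theo}

\begin{theo}\label{theo:mixed}
Let $d\ge2$, let every $W_a$ be invertible, and let $\sigma^\star$ be the capacity-achieving output state. Suppose that the states with $D(W_a\|\sigma^\star)=C$ are linearly independent, so that the capacity-achieving distribution $P^\star$ is unique. Suppose also that the states with $P^\star(a)>0$ are irreducible. Then $\Rcr<C$ and
\begin{equation}
\lim_{R\uparrow C}\mu^\star(R)=H(\sigma^\star).
\end{equation}
\end{theo}

Theorem~\ref{theo:pure} covers any finite set of two or more distinct coherent states. Theorem~\ref{theo:mixed} covers, for example, any two noncommuting invertible qubit states.

We prove Theorem~\ref{theo:main} in Sections~\ref{sec:reduction}--\ref{sec:end} and deduce the other two theorems in Section~\ref{sec:cor}. We write $x_n\lesssim y_n$ for $x_n\le e^{o(n)}y_n$, and $x_n\doteq y_n$ if this holds in both directions. All limits may be taken along a subsequence of block lengths.

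\subsection{Reduction to one cut}\label{sec:reduction}

Put $E=E(R)$, and suppose that $E(R,\mu)=E$. Then there are codes with $M\doteq e^{nR}$ messages, and receivers with memory rate $\mu$, whose error probability is $\varepsilon\lesssim e^{-nE}$. A subcode of relative size $e^{-o(n)}$ has the same properties. We may therefore assume that the codes have constant compositions tending to some $P$.

We first check that $P$ belongs to an optimal pair. Proposition~\ref{prop:known}(b) says that the state $\sigma$ built from a maximizer of $E_0(s,\cdot)$ satisfies
\begin{equation}\label{eq:kkt}
\Tr[W_a^\alpha\sigma^{1-\alpha}]\ge Z\triangleq e^{-\alpha\max_{P'}E_0(s,P')}\qquad\text{for all }a .
\end{equation}
Hence $E_0^{\rm cc}(s,P)\le\max_{P'}E_0(s,P')$. The bound in Proposition~\ref{prop:known}(d) is therefore finite near $R$, and continuous there by convexity. Its supremum is attained, because the objective is upper semicontinuous and tends to $-\infty$. Since the codes have exponent $E_{\rm sp}(R)$, some $s>0$ satisfies
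\[
E_0^{\rm cc}(s,P)-sR=\max_{P'}E_0(s,P')-sR=E .
\]
For this $s$, Eq.~\eqref{eq:kkt} is an equality on the support of $P$. Moreover, $X=\sigma^{1-\alpha}$ maximizes $\sum_aP(a)\log\Tr[W_a^\alpha X]$ on the convex set $\{X\succeq0:\|X\|_{1/(1-\alpha)}\le1\}$. The first-order condition and Schatten-norm duality give $\|\sum_aP(a)W_a^\alpha\|_{1/\alpha}=Z$. So $P$ maximizes $E_0(s,\cdot)$, and $(s,P)$ is an optimal pair. From now on Eq.~\eqref{eq:tilt} refers to this pair.

Put $\bar H=\sum_aP(a)H(V_a)$. By Eq.~\eqref{eq:main}, we can fix $\eta\in(0,1)$ and $\delta>0$ with
\begin{equation}\label{eq:eta}
\mu+\eta\log d<R+(1-\eta)(\bar H-\delta).
\end{equation}
Cut each codeword into a \emph{prefix} and a \emph{suffix}, the latter of length $\lfloor\eta n\rfloor$. Only $o(n)$ letters of a codeword lie outside $\cA$. By passing to a subcode, we can make these letters and their positions common to all codewords. We then absorb them into the receiver and restrict the output space to $\cH_P$, on which $\sigma$ is invertible. We can also make the compositions of the prefixes and of the suffixes constant, with limits $P_1$ and $P_2$.

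The lengths are now $t=(1-\eta)n+o(n)$ and $\ell=\eta n+o(n)$, and $(1-\eta)P_1+\eta P_2=P$. We call a sequence of codes \emph{optimal} if it has this form, with $M\doteq e^{nR}$ and $\varepsilon\lesssim e^{-nE}$. Subcodes of relative size $e^{-o(n)}$ are again optimal. The positive constants $c$ and $K$ below may change from line to line. They, and the meaning of ``small'', do not depend on the optimal sequence. The memory constraint is not used until Section~\ref{sec:end}.

For a message $m$, we write $W_m$, $\xi_m$, $V_m$ for the tensor products along its prefix, and $W_m'$ for the output state of its suffix. A bar denotes the average over messages, as in $\bar V=\frac1M\sum_mV_m$.

\subsection{The tilted output of an optimal code}

For a word $x\in\cA^k$, let $\Pi_x^\lambda$ be the eigenprojector of $\bigotimes_iW_{x_i}$ for the eigenvalue $\lambda>0$. Let $T_\tau$ be the eigenprojector of $\sigma^{\otimes k}$ for the eigenvalue $\tau$. There are polynomially many pairs $(\lambda,\tau)$. Put $J=\alpha(kE_0+\log(\lambda/\tau))$. Equation~\eqref{eq:tilt} gives
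\begin{equation}\label{eq:weight}
T_\tau\Big(\bigotimes_i\xi_{x_i}\Big)\Pi_x^\lambda=\sqrt{q}\;T_\tau\Pi_x^\lambda,
\qquad q\triangleq\tau e^{J}=\lambda e^{kE_0-sJ}.
\end{equation}
Thus $\pi(\lambda,\tau)\triangleq q\Tr[T_\tau\Pi_x^\lambda]$ is a probability distribution that depends only on the composition of $x$. It is the tilted Nussbaum--Szko{\l}a distribution \cite{NS09} of the sphere-packing argument \cite{Dal13}. Under $\pi$, the variable $J$ is a sum of independent bounded single-letter variables.

Let $R_i$ be the mean of the single-letter variable when the letter has law $P_i$, and put $E_i=E_0-sR_i$ for $i=1,2$. Differentiating the auxiliary function shows that the mean under $P$ is $\partial_sE_0(s,P)=R$. Hence
\[
(1-\eta)R_1+\eta R_2=R,\qquad(1-\eta)E_1+\eta E_2=E .
\]

Each single-letter variable has positive variance. In case (F), zero variance would give $W_a=\sigma$ and $E_0=0$. In case (P), it would make $\psi_a$ an eigenvector of $A$. By linear independence, $\psi_a$ would then be orthogonal to the other vectors. This contradicts irreducibility, since $E_0>0$ implies $|\cA|\ge2$.

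The suffix can now be used to test the prefix at a whole range of thresholds.

\begin{lemm}\label{lemm:suffix}
Let the operators $u_m$ map into a common space $\mathcal K$ and satisfy $\|u_m\|_\infty^2\le b$. Let $\Lambda_m\succeq0$ act on $\mathcal K$ and the suffix, with $\sum_m\Lambda_m\preceq I$. Put $\mathsf e=\sum_m\Tr[(I-\Lambda_m)(u_mu_m^\dagger\otimes W_m')]$. Then, uniformly in these data, in projectors $\Gamma$ on $\mathcal K$, and in small $|w|$,
\begin{equation}\label{eq:suffix}
\sum_m\|\Gamma u_m\|_2^2\lesssim e^{Kw^2n}\big(e^{\ell E_2-swn}\,\mathsf e+e^{\ell R_2+wn}\,b\Tr\Gamma\big).
\end{equation}
\end{lemm}
\begin{proof}
The variances are positive, so an exponential tilt of size $O(|w|)$ shifts the mean of $J$ on the suffix by $wn$. By Chebyshev's inequality for the tilted law, some pair $(\lambda,\tau)$ has $J=\ell R_2+wn+O(\sqrt n)$ and $\pi(\lambda,\tau)\ge e^{-Kw^2n-O(\sqrt n)}$.

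Let $x$ be the suffix of message $m$. Apply Lemma~\ref{lemm:pack} to the operators $u_m\otimes\sqrt\lambda\,\Pi_x^\lambda$ and the projector $\Gamma\otimes T_\tau$. Since $\lambda\Pi_x^\lambda\preceq W_m'$ and $\Tr T_\tau\le1/\tau$, multiplying the result by $q/\lambda$ gives
\[
\pi(\lambda,\tau)\sum_m\|\Gamma u_m\|_2^2\le2e^{\ell E_0-sJ}\mathsf e+2e^Jb\Tr\Gamma .\qedhere
\]
\end{proof}

Take $u_m=\Pi_m^\lambda$, an eigenprojector of $W_m$, together with the overall decoding measurement. Then $\mathsf e\le M\varepsilon/\lambda$, and we obtain
\begin{equation}\label{eq:prefix}
\frac1M\sum_m\Tr[\Gamma\Pi_m^\lambda]\lesssim e^{Kw^2n}\big(\lambda^{-1}e^{-tE_1-swn}+e^{-tR_1+wn}\Tr\Gamma\big).
\end{equation}

\begin{lemm}\label{lemm:cover}
For small $\epsilon>0$, every projector $\Gamma$ that commutes with $\st$ and has $\Tr[\st\Gamma]\le e^{-2\epsilon n}$ satisfies $\Tr[\bar V\Gamma]\lesssim e^{-c\epsilon n}$.
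\end{lemm}
\begin{proof}
By Eq.~\eqref{eq:weight}, $\Tr[\bar V\Gamma]=\sum_{\lambda,\tau}\frac qM\sum_m\Tr[\Gamma T_\tau\Pi_m^\lambda]$. Write $J=tR_1+vn$. Equation~\eqref{eq:prefix}, with the projector $\Gamma T_\tau$ and $w=\epsilon-v$, bounds the $(\lambda,\tau)$ term by
\[
e^{K(\epsilon-v)^2n+o(n)}\big(e^{-s\epsilon n}+e^{\epsilon n}\Tr[\st\Gamma]\big).
\]
This suffices for $|v|\le c'\sqrt\epsilon$, where $c'$ is a small constant. The other terms sum to at most the $\pi$-probability of $|v|>c'\sqrt\epsilon$, which is $\lesssim e^{-c\epsilon n}$ by Hoeffding's inequality.
\end{proof}

Let $\mathcal P$ be the pinching by $\st$. For a state $\omega$, the projector $\Gamma=\{\mathcal P(\omega)>e^{2\epsilon n}\st\}$ meets the assumptions of Lemma~\ref{lemm:cover}. Pinching lowers $D(\omega\|\st)$ by only $O(\log n)$, so
\begin{equation}\label{eq:pinch}
D(\omega\|\st)\le2\epsilon n+Kn\Tr[\omega\Gamma]+O(\log n).
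\end{equation}
Taking $\omega=\bar V$ and letting $\epsilon\to0$ gives $D(\bar V\|\st)=o(n)$. By superadditivity and convexity, this implies $\sum_aP_1(a)V_a=\sigma$. The $V_a$ are linearly independent in both cases (P) and (F). Hence
\begin{equation}
P_1=P_2=P,\qquad R_1=R_2=R,\qquad E_1=E_2=E .
\end{equation}

\subsection{Revealing a few letters}

Consider the channel that reveals its input with probability $\kappa$, and its average output:
\[
V_a^\kappa\triangleq(1-\kappa)V_a\oplus\kappa|a\rangle\langle a|,\qquad\sigma_\kappa\triangleq\sum_aP(a)V_a^\kappa .
\]
For an arbitrary code, revealing letters can raise the divergence from the product state by order $\kappa n$. For an optimal code the increase is of smaller order. The proof in case (F) adapts the classical ideas of revealing random coordinates \cite{Mon08} and of differentiating in a channel parameter, as in the area theorem \cite{MMRU09}.

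\begin{lemm}\label{lemm:reveal}
For small $\kappa>0$, every optimal sequence satisfies
\[
D(\bar V^\kappa\|\sigma_\kappa^{\otimes t})\le K\kappa^{9/8}n+o(n).
\]
\end{lemm}

\begin{proof}[Proof in case \textnormal{(P)}]
Here $\xi_a$ may be replaced by the unit vector $\phi_a=e^{E_0/2}A^{s/2}\psi_a$. Put $\zeta_a=\sqrt{1-\kappa}\,\phi_a\oplus\sqrt\kappa\,|a\rangle$. Let $g$, $h$, $h'$ be the Gram matrices of the families $\sqrt{P(a)}\psi_a$, $\sqrt{P(a)}\phi_a$, $\sqrt{P(a)}\zeta_a$. They are invertible states, and
\[
h=e^{E_0}g^{1+s},\qquad h'=(1-\kappa)h+\kappa\,\mathrm{diag}(P).
\]
Equation~\eqref{eq:pair} gives $R=-\Tr[h\log g]$ and $D(h\|g)=E$. Hence $E'\triangleq D(h'\|g)=E+O(\kappa)$. Moreover, $D(h'\|h)=sH(h')+(1+s)E'-E_0$, and this is $O(\kappa^2)$. Therefore
\begin{equation}\label{eq:hprime}
H(h')=R-E'-(E'-E)/s+O(\kappa^2).
\end{equation}

Let $G$ and $G'$ be the $M\times M$ Gram matrices of the prefixes, formed from $\psi$ and from $\zeta$ and divided by $M$. They have the same nonzero spectra as the corresponding average output states. Pinching the direct sum sends $|\zeta_a\rangle\langle\zeta_a|$ to $V_a^\kappa$. By data processing and $P_1=P$,
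\begin{equation}\label{eq:entropygap}
D(\bar V^\kappa\|\sigma_\kappa^{\otimes t})\le tH(h')-H(G')+o(n).
\end{equation}

To bound $H(G')$ from below, we compare $G'$ with $G$. Let $x_m$ be the prefixes and $\mathcal T$ their type class. For a uniformly random permutation $\varsigma$ of the coordinates, put $B_\varsigma=\sum_m|m\rangle\langle\varsigma x_m|$. The map
\[
X\mapsto\frac{|\mathcal T|}M\,\mathbb E\big[B_\varsigma XB_\varsigma^\dagger\big]
\]
is completely positive and does not increase the trace. It sends $g^{\otimes t}$ to $pG$ and $h'^{\otimes t}$ to $pG'$, where $p=P^{\otimes t}(\mathcal T)\doteq1$. Data processing for the Petz divergence of order $\beta\in(1,2]$ gives $D_\beta(G'\|G)\le tD_\beta(h'\|g)+o(n)$. Fix $\beta$ so close to $1$ that
\begin{equation}\label{eq:renyi}
D(G'\|G)\le D_\beta(G'\|G)\le tE'+\tfrac12\kappa^2n+o(n).
\end{equation}

With $K$ as in Eq.~\eqref{eq:prefix}, let $w=O(\kappa)$ solve $(sw-Kw^2)n=t(E'-E)+\kappa^2n$. Put $L=e^{-tR+(w+Kw^2+\kappa^2)n}$. Apply Eq.~\eqref{eq:prefix} with $\lambda=1$ and $\Gamma=\{\bar W>LI\}$. Since $\Tr\Gamma\le\Tr[\bar W\Gamma]/L$, the last term can be absorbed into the left side. Thus the test $\{G>LI\}$ has probability $\lesssim e^{-tE'-\kappa^2n}$ under $G$. By Eq.~\eqref{eq:renyi} and data processing, it has probability $o(1)$ under $G'$. Consequently,
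\[
H(G')=-\Tr[G'\log G]-D(G'\|G)\ge tR-t(E'-E)/s-tE'-O(\kappa^2n)-o(n).
\]
Together with Eqs.~\eqref{eq:hprime} and \eqref{eq:entropygap}, this proves the lemma, even with $\kappa^2$ in place of $\kappa^{9/8}$.
\end{proof}

\begin{proof}[Proof in case \textnormal{(F)}]
For small $\theta>0$ and $-1\le\vartheta\le\theta$, the operator $U_a^\vartheta=V_a+\vartheta(V_a-\sigma)$ is an invertible state. Moreover, $\Tr[(U_a^\theta)^2V_a^{-1}]\le1+K\theta^2$. By the Cauchy--Schwarz inequality, every projector $\Gamma$ satisfies
\[
\Tr[\bar U^\theta\Gamma]\le e^{K\theta^2n}\,\Tr[\bar V\Gamma]^{1/2}.
\]
Apply Lemma~\ref{lemm:cover} and Eq.~\eqref{eq:pinch}, with $\epsilon$ a large multiple of $\theta^2$. This gives $D(\bar U^\theta\|\st)\le K\theta^2n+o(n)$.

Now send the prefix $X_1\cdots X_t$ of a uniform message through $a\mapsto(1-k)U_a^\vartheta\oplus k|a\rangle\langle a|$, where $0\le k\le\kappa$ and $0\le\vartheta\le\theta$. Let $\Delta(k,\vartheta)$ be the divergence of the average output from $\sigma_k^{\otimes t}$. Let $\omega_{i,a}$ be the subnormalized state of the outputs other than the $i$-th on the event $X_i=a$, and let $\omega_i=\sum_a\omega_{i,a}$. Define
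\begin{align*}
y_i(k,\vartheta)&=D\Big(\sum_aU_a^\vartheta\otimes\omega_{i,a}\,\Big\|\,\sigma\otimes\omega_i\Big),\\
z_i(k,\vartheta)&=D\Big(\bigoplus_a\omega_{i,a}\,\Big\|\,\bigoplus_aP(a)\omega_i\Big)\le K .
\end{align*}
If the parameters of site $i$ alone are varied, then $\Delta$ equals $(1-k)y_i+kz_i$ plus a constant. The term $y_i$ is convex in that site's $\vartheta$ and vanishes at $\vartheta=-1$. Summing the partial derivatives over the sites gives
\begin{equation}\label{eq:deriv}
\partial_k\Delta\le\sum_iz_i(k,\vartheta),\qquad
\partial_\vartheta\Delta\ge\frac{1-k}{1+\vartheta}\sum_iy_i(k,\vartheta)\ge\frac14\sum_iy_i(k,0).
\end{equation}
The last step is data processing: partial replacement by $\sigma$ sends $U_a^\vartheta$ to $V_a$ and fixes $\sigma$.

Take $\theta=\sqrt\kappa$. The first inequality in Eq.~\eqref{eq:deriv} gives $\Delta(k,\theta)\le K\kappa n+o(n)$. Since $\Delta(k,0)\ge0$, the second then gives
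\[
\sum_iy_i(k,0)\le K\sqrt\kappa\,n+o(n),\qquad\text{uniformly in }k\le\kappa .
\]
At $\vartheta=0$, Pinsker's inequality bounds the trace norm of $\sum_aV_a\otimes(\omega_{i,a}-P(a)\omega_i)$ by $\sqrt{2y_i}$. Pairing the first factor with a family dual to the linearly independent $V_a$ yields $\sum_a\|\omega_{i,a}-P(a)\omega_i\|_1\le K\sqrt{y_i}$.

The Alicki--Fannes--Winter inequality \cite{Win16} bounds the change of the conditional entropy of $X_i$ by a constant times the square root of the trace distance, whatever the dimension of the conditioning system. Hence $z_i\le Ky_i^{1/4}$. By concavity, $\sum_iz_i(k,0)\le K\kappa^{1/8}n+o(n)$. Integrating the first inequality in Eq.~\eqref{eq:deriv} from $\Delta(0,0)=o(n)$ completes the proof.
\end{proof}

\subsection{Small portions of the code do not concentrate}

The whole code has tilted output $\sum_mV_m$, which behaves like $M\st$. We now show that its exponentially small portions stay exponentially below this level.

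\begin{lemm}\label{lemm:expand}
Consider an optimal sequence. Let $\Pi_{mz}$ be projectors on the prefix, and let $b_z>0$ be weights, such that
\begin{equation}\label{eq:portion}
\sum_zb_z\Pi_{mz}\preceq2I\ \text{ for all }m,\qquad
\sum_m\Tr\Pi_{mz}\le Me^{t(\bar H-\delta)}\ \text{ for all }z .
\end{equation}
Put $f_z=\sum_m\xi_m\Pi_{mz}\xi_m^\dagger$. Then, for some $\gamma>0$,
\begin{equation}
\sum_zb_z\Tr\big(f_z-Me^{-\gamma n}\st\big)_+\lesssim Me^{-\gamma n}.
\end{equation}
\end{lemm}
\begin{proof}
Note that $\sum_zb_z\Tr f_z\le2M$. The state $\xi_m^\dagger\xi_m$ has the same spectrum as $V_m$. By Hoeffding's inequality, its eigenvalues above $e^{-t(\bar H-\delta/2)}$ have exponentially small total weight. Hence $\Tr f_z\le Me^{-\delta t/2}+r_z$, where $r_z\ge0$ and $\frac1M\sum_zb_zr_z$ is exponentially small. If $\Tr f_z>2Me^{-\delta t/2}$, then $\Tr f_z\le2r_z$. We may therefore discard all such $z$.

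Let $c_1$ be the constant of Lemma~\ref{lemm:small} for $\delta/4$. Fix $\kappa$ so small that Lemma~\ref{lemm:reveal} gives
\begin{equation}\label{eq:kappa}
D(\bar V^\kappa\|\sigma_\kappa^{\otimes t})\le c_1\kappa t/4+o(n)
\end{equation}
for all optimal sequences. Let $\mathcal P_\kappa$ be the pinching by $\sigma_\kappa^{\otimes t}$, and put
\[
\Gamma_0=\{\mathcal P_\kappa(\bar V^\kappa)>e^{c_1\kappa t/2}\sigma_\kappa^{\otimes t}\}.
\]

We claim that $\Tr[\bar V^\kappa\Gamma_0]$ is exponentially small. Otherwise, along a subsequence, a fraction $e^{-o(n)}$ of the messages has $\Tr[V_m^\kappa\Gamma_0]\ge e^{-o(n)}$. These messages form an optimal sequence. By Lemma~\ref{lemm:blow}, some test accepts each of their outputs with probability $1-o(1)$, and accepts $\sigma_\kappa^{\otimes t}$ with probability $\lesssim e^{-c_1\kappa t/2}$. By data processing, this contradicts Eq.~\eqref{eq:kappa} for that sequence, and the claim follows.

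The projector $I-\Gamma_0$ is block diagonal in the revealed set $S$ and the revealed word $u$. Let $\Xi_{S,u}$ be its block, extended by the identity on the sites in $S$. Write $m\sim u$ if the prefix of $m$ agrees with $u$ on $S$. The pinching inequality gives a number $\beta\doteq Me^{c_1\kappa t/2}$ such that
\begin{equation}\label{eq:blocks}
\sum_{m\sim u}\Xi_{S,u}V_m\Xi_{S,u}\preceq\beta P(u)\,\omega_{S,u}\qquad\text{for all }S,u .
\end{equation}

Fix $z$ and $S$, and let $\Gamma=\{f_z>Me^{-\gamma n}\st\}$. Then $\Tr[\st\Gamma]\le e^{\gamma n}\Tr f_z/M$, which is at most $e^{-\delta t/4}$ for small $\gamma$ and large $n$. Put
\[
f_{z,u}=\sum_{m\sim u}\Xi_{S,u}\,\xi_m\Pi_{mz}\xi_m^\dagger\,\Xi_{S,u}.
\]
Then $\sum_u\Tr f_{z,u}\le\Tr f_z$, and
\begin{equation}\label{eq:split}
\Tr[\Gamma f_z]\le2\sum_u\Tr[\Gamma f_{z,u}]+2\sum_u\sum_{m\sim u}\|(I-\Xi_{S,u})\xi_m\Pi_{mz}\|_2^2 .
\end{equation}
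When the last term is averaged over $S$ and summed with the weights $b_z$, it is at most $4M\Tr[\bar V^\kappa\Gamma_0]$.

For the first term, Eq.~\eqref{eq:blocks} lets us write $f_{z,u}=\beta P(u)\,\omega_{S,u}^{1/2}F_u\,\omega_{S,u}^{1/2}$ with $0\preceq F_u\preceq I$. Thus $\beta P(u)\|F_u\|^2_{\omega_{S,u}}\le\Tr f_{z,u}$. Two applications of the Cauchy--Schwarz inequality give
\[
\sum_u\Tr[\Gamma f_{z,u}]\le\Big(\beta\,\Tr f_z\sum_uP(u)\|\Gamma\|^2_{\omega_{S,u}}\Big)^{1/2}.
\]
By Lemma~\ref{lemm:small}, the average of the right side over $S$ is $\lesssim e^{\gamma n/2-c_1\kappa t/4}\Tr f_z$. Sum with the weights $b_z$ and take $\gamma$ small enough.
\end{proof}

\subsection{Proof of Theorem~\ref{theo:main}}\label{sec:end}

The action of the receiver on the prefix is an instrument whose Kraus operators $B_y$ map into the register, of dimension $N=\lceil e^{n\mu}\rceil$. We let $y$ comprise the classical record and the Kraus index. The rest of the receiver is a measurement $\{\Lambda_{m|y}\}_m$ on the register and the suffix.

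Choose a pair $(\lambda,\tau)$ for the prefix with $J=tR+o(n)$ and $\pi\triangleq\pi(\lambda,\tau)\doteq1$. With $q$ as in Eq.~\eqref{eq:weight}, define the two scales
\begin{equation}
Q\triangleq M/q,\qquad L\triangleq Q\tau=Me^{-J}\doteq e^{\ell R}.
\end{equation}
Let $U$ be the map from $\bigoplus_m\ran\Pi_m^\lambda$ to the prefix space that adds the components. Put
\[
Y=U^\dagger T_\tau U,\qquad\Omega=Y\big(Y+\tfrac{\pi L}2I\big)^{-1}.
\]
We have $\Tr Y=\pi Q$ and $\operatorname{rank}Y\le1/\tau$. Therefore
\begin{equation}\label{eq:lower}
\Tr[\Omega\,U^\dagger U]\ge\Tr[\Omega Y]\ge\pi Q-\frac{\pi L}{2\tau}=\frac{\pi Q}2\doteq Q .
\end{equation}
We will show that the left side is exponentially smaller than $Q$, using only $0\preceq\Omega\preceq I$ and $\Omega\preceq2Y/(\pi L)$.

\emph{Splitting the instrument.} For each $y$, let $b_y$ be the largest norm among the operators $\Pi_m^\lambda B_y^\dagger B_y\Pi_m^\lambda$, and omit $y$ if $b_y=0$. For $z=(y,k)$ with $0\le k<n^2$, put $b_z=2^{-k}b_y$. Let $\Pi_{mz}$ be the spectral projector of $\Pi_m^\lambda B_y^\dagger B_y\Pi_m^\lambda$ for the interval $(b_z/2,b_z]$. Then $\sum_zb_z\Pi_{mz}\preceq2\Pi_m^\lambda$. Define
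\[
u_{mz}=B_y\Pi_{mz},\qquad\Pi_z=\bigoplus_m\Pi_{mz},\qquad G_z=\Pi_zU^\dagger B_y^\dagger B_yU\Pi_z .
\]
The operator $G_z$ has the same nonzero spectrum as $\sum_mu_{mz}u_{mz}^\dagger$. The pinching inequality, applied for each $y$, gives
\begin{equation}\label{eq:dyadic}
U^\dagger U\preceq(n^2+1)\Big(\sum_zG_z+G_{\rm res}\Big).
\end{equation}
Here $G_{\rm res}\succeq0$ collects the blocks for the eigenvalues at most $2^{-n^2}b_y$. Since $\sum_yb_y\le d^t$, its trace is at most $2^{-n^2}Md^{2t}$. This is negligible, because $Q\ge e^{-O(n)}$.

Let $\mathsf e_z=\sum_m\Tr[(I-\Lambda_{m|y})(u_{mz}u_{mz}^\dagger\otimes W_m')]$. Since $\lambda\Pi_m^\lambda\preceq W_m$,
\begin{equation}\label{eq:errors}
\sum_z\mathsf e_z\le M\varepsilon/\lambda=Q\,\varepsilon\,e^{tE_0-sJ}\lesssim Qe^{-\ell E}.
\end{equation}

\emph{The memory constraint.} Apply Lemma~\ref{lemm:pack} to $u_{mz}\otimes(W_m')^{1/2}$ with $\Gamma=I$. This gives
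\[
\frac{b_z}2\Tr\Pi_z\le\Tr G_z\le2\mathsf e_z+2b_zNd^\ell .
\]
If $\Tr\Pi_z>8Nd^\ell$, it follows that $\Tr G_z\le4\mathsf e_z$. By Eq.~\eqref{eq:errors}, such $z$ contribute $\lesssim Qe^{-\ell E}$ to $\sum_z\Tr[\Omega G_z]$, and we discard them.

By Eq.~\eqref{eq:eta}, the remaining $z$ satisfy Eq.~\eqref{eq:portion} for large $n$. By Eq.~\eqref{eq:weight}, $\Pi_zY\Pi_z$ has the same nonzero spectrum as $T_\tau f_zT_\tau/q$. Lemma~\ref{lemm:expand} therefore provides $\gamma>0$ with
\begin{equation}\label{eq:expanded}
\sum_zb_z\Tr\big(\Pi_zY\Pi_z-Le^{-\gamma n}I\big)_+\lesssim Qe^{-\gamma n}.
\end{equation}

\emph{Three spectral ranges.} Fix $\theta>0$ much smaller than $\gamma$. Split the spectrum of $G_z$ at $b_zLe^{-\theta n}$ and at $b_zLe^{2\theta n}$, and write $G_z=G_z^{\rm lo}+G_z^{\rm mid}+G_z^{\rm hi}$.

Apply Lemma~\ref{lemm:suffix} to the spectral projector of $\sum_mu_{mz}u_{mz}^\dagger$ above the upper threshold with $w=\theta$, and to the one above the lower threshold with $w=-2\theta$. In each case the rank of the projector is at most the left side of Eq.~\eqref{eq:suffix} divided by the threshold. For small $\theta$, the last term of Eq.~\eqref{eq:suffix} can thus be absorbed into the left side. With Eq.~\eqref{eq:errors}, we obtain
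\[
\sum_z\Tr G_z^{\rm hi}\lesssim Qe^{-s\theta n/2},\qquad\sum_z\Tr G_z^{\rm mid}\lesssim Qe^{3s\theta n}.
\]

The first bound controls $\sum_z\Tr[\Omega G_z^{\rm hi}]$. For the low range,
\[
\sum_z\Tr[\Omega G_z^{\rm lo}]\lesssim e^{-\theta n}\sum_zb_z\Tr[\Pi_zY]\le2e^{-\theta n}\Tr Y\lesssim Qe^{-\theta n}.
\]
For the middle range, use $\Pi_zY\Pi_z\preceq Le^{-\gamma n}I+(\Pi_zY\Pi_z-Le^{-\gamma n}I)_+$ and Eq.~\eqref{eq:expanded}:
\[
\sum_z\Tr[\Omega G_z^{\rm mid}]\lesssim e^{-\gamma n}\sum_z\Tr G_z^{\rm mid}+e^{2\theta n}Qe^{-\gamma n}
\lesssim Q\big(e^{(3s\theta-\gamma)n}+e^{(2\theta-\gamma)n}\big).
\]
All three contributions are exponentially smaller than $Q$. By Eq.~\eqref{eq:dyadic}, this contradicts Eq.~\eqref{eq:lower}, and Theorem~\ref{theo:main} is proved.\hfill$\square$

\subsection{The matching upper bounds}\label{sec:cor}

\begin{proof}[Proof of Theorem~\ref{theo:pure}]
Pairwise non-orthogonal pure states are irreducible on their span, so every optimal pair is regular. The $V_a$ are pure, and Theorem~\ref{theo:main} gives $E(R,\mu)<E(R)$ for $\mu<R$.

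For $\mu\ge R$ we use the construction of Ref.~\cite{BCZ13}. At every time, the prefixes of the $M=\lceil e^{nR}\rceil$ codewords span a space of dimension at most $M$. Each such span lies in the tensor product of the previous one with $\cH$. The receiver stores these spans isometrically and performs the optimal measurement at the end.

It remains to check that $\Rcr<C$. Let $P$ maximize $E_0(1,\cdot)$, and put $A=\sum_aP(a)W_a$. The support of $P$ has at least two letters, so none of its $\psi_a$ is an eigenvector of $A$. Thus $A$ is not proportional to a projector, and $E_0(1,P)=-\log\Tr A^2<H(A)\le C$. For $R\ge E_0(1,P)$, $s\ge1$, and any $P'$, Proposition~\ref{prop:known}(a) gives $E_0(s,P')\le sE_0(1,P')\le sR$. Hence $\Rcr\le E_0(1,P)<C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:mixed}]
Irreducibility gives $C>0$. Put $B=\max_a\|\log W_a\|_\infty$. The function $E_0$ is real-analytic and bounded above by $B$, so optimal pairs exist at every positive rate. Along $R\uparrow C$ they have bounded $s$ and, by concavity,
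\[
R<E_0(s,P)/s\le\partial_sE_0(0,P)\le C .
\]
Hence $P\to P^\star$. If $s$ had a positive limit point $s_0$, then concavity would give $E_0(s,P^\star)=sC$ on $[0,s_0]$. By analyticity this would hold for all $s\ge0$, contradicting boundedness. So $s\to0$. In particular, $\Rcr<C$ and $E(R)\to0$.

On the support of $P$, Eq.~\eqref{eq:kkt} says that the Petz divergence $D_\alpha(W_a\|\sigma)$ equals $E_0(s,P)/s$. For $R$ near $C$, this support therefore lies in $\{a:D(W_a\|\sigma^\star)=C\}$. It also contains the support of $P^\star$. Linear independence of the $W_a^\alpha$ persists for $\alpha$ near $1$, so every optimal pair is regular for $R$ near $C$. Since $V_a\to W_a$, Theorem~\ref{theo:main} gives
\[
\liminf_{R\uparrow C}\mu^\star(R)\ge C+\sum_aP^\star(a)H(W_a)=H(\sigma^\star).
\]

For the upper bound, take an optimal pair with $s\le1$, and put
\[
\rho=\sum_aP(a)W_a,\qquad\mu=H(\rho)+B\sqrt{E(R)/2}.
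\]
Let $\Gamma_i$ project onto the eigenvalues of $\rho^{\otimes i}$ that are at least $e^{-n\mu}$. Then $\Tr\Gamma_i\le e^{n\mu}$ and $\Gamma_{i+1}\preceq\Gamma_i\otimes I$. The receiver tests $\Gamma_i$ at time $i$ and stores its range. It declares an error if a test fails, and otherwise applies the unrestricted optimal decoder at the end.

For a codeword with output $\omega$ and decoding operator $\Lambda$, the error probability is
\[
\|(I-\Gamma_n)\omega^{1/2}\|_2^2+\|(I-\Lambda)^{1/2}\Gamma_n\omega^{1/2}\|_2^2
\le3\Tr[\omega(I-\Gamma_n)]+2\Tr[\omega(I-\Lambda)].
\]
Average over a random code with law $P^{\otimes n}$. The first trace becomes $\Tr[\rho^{\otimes n}(I-\Gamma_n)]$, which is at most $e^{-nE(R)}$ by Hoeffding's inequality. The second is $\lesssim e^{-nE(R)}$ by Proposition~\ref{prop:known}(c). Thus $\mu^\star(R)\le\mu$, and $\mu\to H(\sigma^\star)$ as $R\uparrow C$.
\end{proof}

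\section{Conclusion}\label{sec:conclusion}

The auxiliary function of a classical-quantum channel has the same concavity as its classical counterpart and gives the same formula for the high-rate exponent. We showed that attaining this exponent can require a quantum memory proportional to the block length. For linearly independent, pairwise non-orthogonal pure outputs we found the exact memory rate at every rate in $(\Rcr,C)$. For the invertible outputs of Theorem~\ref{theo:mixed} we found its limit at capacity. The converse uses the memory constraint at a single instant near the end of the block, so it also holds for receivers that are unrestricted at all other times.

Several questions remain open. For mixed outputs our bounds meet only as $R\uparrow C$. The proof gives no useful estimate of the loss $E(R)-E(R,\mu)$. It also leaves out reducible and linearly dependent ensembles, for which the answer can differ. For the four depolarized BB84 states, for example, one basis is already optimal at every $s$, and no quantum memory is needed above the critical rate.

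\end{document}
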